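\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Fq}{\mathbb{F}_q}
\allowdisplaybreaks

\begin{document}

\title{Private Information Retrieval with Partially Known Private Side Information and an Exponentially Small Cache}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) of one of $K$ messages from $N\geq 2$ replicated databases by a user who has prefetched $M$ other messages from the same databases. Each database knows which messages it supplied, and must learn the identity of neither the desired message nor the remaining prefetched messages. Wei, Banawan and Ulukus showed that the optimal normalized download cost is $1+\frac1N+\cdots+\frac{1}{N^{K-M-1}}$ if the user stores all $M$ messages. We achieve the same cost when the user stores only a secret linear sketch of them, whose size is a fraction $N^{-(K-M)}$ of one message. For $2\leq M\leq K-2$, no smaller cache suffices, for any prefetching strategy and any scheme, linear or not. If $M\leq K-2$ and no database supplies all $M$ messages, we determine the entire tradeoff: with a cache of size $S\leq N^{-(K-M)}$ messages, the optimal cost is $\sum_{i=0}^{K-1}N^{-i}-S\sum_{i=0}^{M-1}N^{-i}$. With $\frac TN$ in place of $\frac 1N$, these results extend to coalitions of $T\leq \frac N2$ databases, and to all $T<N$ if the side information is completely unknown to the databases. If the user may also request a prefetched message, the smallest cache that preserves the download cost is exactly $M(\frac TN)^{K-M}$, for all $T<N$.
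\end{abstract}

\section{Introduction}

Private information retrieval (PIR), introduced by Chor et al.~\cite{Chor}, lets a user download one of $K$ messages from $N$ replicated databases while hiding its index from each of them. For long messages, the figure of merit is the number of downloaded symbols per desired symbol, whose optimal value is the reciprocal of the capacity. Sun and Jafar \cite{SJ,SJT} proved that, if any $T$ databases may collude, this value is $\Phi_K$, where
\begin{align}
\Phi_j=1+\rho+\cdots+\rho^{j-1},\qquad \rho=\frac TN .
\end{align}

Kadhe et al.~\cite{Kadhe} introduced PIR with private side information, in which the user holds $M$ messages whose identities must also be hidden. Chen, Wang and Jafar \cite{CWJ} found the optimal cost to be $\Phi_{K-M}$. Wei, Banawan and Ulukus \cite{WBU} let the user prefetch these messages from the databases themselves, so that the side information is \emph{partially known}. Their main theorem states that, for $T=1$ and a cache of $M$ full messages, the optimal cost is again $\Phi_{K-M}$. Later work on private side information treats multiple demands \cite{Shariat}, noisy side information \cite{Chou}, short messages \cite{Erhili} and leakage \cite{Huangfu}.

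The works closest to ours are those that reduce the amount of stored side information. Wei and Ulukus \cite{WU} let the user store fixed uncoded portions of the $M$ messages, of total size $S$ messages. For $T=1$, their optimal cost is $\Phi_K-\frac SM N^{-(K-M)}\Phi_M$, which reaches $\Phi_{K-M}$ only at $S=M$. Heidarzadeh, Kazemi and Sprintson \cite{HKS}, for one database, and Kazemi et al.~\cite{Kazemi}, for $N$ non-colluding databases, showed that one linear combination of the $M$ messages with secret coefficients is as good as the messages themselves. Thus $S=1$ suffices, and we are not aware of a smaller published value. Lu and Jafar \cite{LuJafar} ask how much of such a combination is redundant when there is a single database. Cache-aided PIR \cite{Tandon,WBUcache} and offline/online PIR \cite{CK} also trade storage for retrieval cost, and \cite{WBUcache,CK} exploit a cache that is hidden from the responding databases. In those models the cache may depend on all messages, and there is no set of side information messages to protect.

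In this paper, we consider a user who has received $M$ messages, wants to keep this history private, and cannot afford to store it. We keep the prefetching phase and the privacy constraint of \cite{WBU}, and let the cache be an arbitrary, privately randomized function of the prefetched messages. Two questions arise. How small can the cache be if the cost $\Phi_{K-M}$ is to be preserved? What is the optimal cost below that size?

We show that a cache of size $\rho^{K-M}$ suffices for every $T<N$ and every prefetching strategy. This size is necessary if no $T$ databases together supply all $M$ messages. It is also necessary for every prefetching strategy if $2T\leq N$ and $2\leq M\leq K-2$. Below this size we achieve the cost $\Phi_K-S\Phi_M$. We prove that this is optimal if the side information is completely unknown, or if no $T$ databases supply all of it, $2T\leq N$ and $M\leq K-2$.

Our scheme combines the MDS-coded queries of \cite{SJT}, the MDS compression of answers of \cite{CWJ}, a cyclic indexing in the spirit of \cite{TSC}, and the matching of queries to secret cache coefficients of \cite{HKS,Kazemi}. The new element is that the interference stays aligned across the databases \emph{after} compression, so that all but a fraction $\rho^{K-M}$ of the desired message is decoded without the cache. The converse builds on the induction of \cite{SJ,SJT}. For a small cache, this induction must pass through the prefetched messages, which their suppliers can recognize. We bound the resulting loss by the slack in the first step of the induction.

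\section{System Model}\label{model}

There are $K$ independent messages $W_1,\dots,W_K$, each uniform on $\Fq^L$, and entropies are in $q$-ary units. We write $[K]=\{1,\dots,K\}$ and $W_X=(W_k)_{k\in X}$. Each of the $N$ databases stores all messages. A \emph{coalition} is a set $\cT\subset[N]$ of size $T$. Throughout, $1\leq T<N$ and $1\leq M\leq K-1$.

In the \emph{prefetching phase}, the user receives the messages indexed by $\HH_n$ from database $n$, and those indexed by $\HH_0$ from an outside source. These sets are disjoint, and their sizes form a fixed vector $\mathbf m=(m_0,\dots,m_N)$ with sum $M$. We write
\begin{align}
\cH=(\HH_0,\dots,\HH_N),\qquad \HH=\bigcup_{n=0}^N\HH_n,\qquad \UU=[K]\setminus\HH,\qquad \HH_\cT=\bigcup_{n\in\cT}\HH_n .
\end{align}
The setting of \cite{WBU} has $m_0=0$ and $T=1$, and that of \cite{CWJ} has $m_0=M$. We call $\mathbf m$ \emph{dispersed} if $\HH_\cT\neq\HH$ for every coalition $\cT$.

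The user has private randomness $R$, independent of the messages. Of the prefetched messages, it retains only a cache content $Z$, which is a function of $(\cH,R,W_\HH)$ and takes at most $q^{SL}$ values. Thus, for each $\cH$,
\begin{align}\label{cache}
H(Z|W_\HH,R)=0,\qquad H(Z|R)\leq SL .
\end{align}
The cache is filled before the demand is known.

In the \emph{retrieval phase}, the user wants $W_\theta$ for some $\theta\in\UU$. It sends database $n$ a query $Q_n^{[\theta,\cH]}$, which is a function of $(\theta,\cH,R)$ and may include $\HH_n$. The answer $A_n^{[\theta,\cH]}$ is a function of this query and the messages. The privacy constraint is that, for every coalition $\cT$,
\begin{align}\label{privacy}
\big(Q_\cT^{[\theta,\cH]},A_\cT^{[\theta,\cH]},W_{[K]}\big)\sim\big(Q_\cT^{[\theta',\cH']},A_\cT^{[\theta',\cH']},W_{[K]}\big)
\quad\text{if }\HH_n=\HH_n'\text{ for all }n\in\cT ,
\end{align}
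where $\sim$ denotes equality in distribution. The reliability constraint is
\begin{align}\label{reliability}
H\big(W_\theta\,\big|\,A_{1:N}^{[\theta,\cH]},Z,R\big)=o(L).
\end{align}

The download $D$ is $\sum_{n}H(A_n^{[\theta,\cH]}|Q_n^{[\theta,\cH]})$, averaged uniformly over $(\theta,\cH)$. The optimal normalized download cost $D^*(S,\mathbf m)$ is the infimum of $\lim D/L$ over sequences of schemes with $L\to\infty$ that satisfy \eqref{cache}--\eqref{reliability}. Our schemes have zero error and answers of fixed length, so the results are unchanged if $D$ is the expected or the maximum total answer length.

A user who no longer holds $W_\HH$ may want one of these messages again. We denote by $D^*_{\rm all}(S,\mathbf m)$ the optimal cost when \eqref{privacy} and \eqref{reliability} are required for all $\theta,\theta'\in[K]$.

\section{Main Results}

Our first theorem concerns the cache size needed for the download cost of \cite{WBU,CWJ}.

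\begin{theorem}[Minimum cache size]\label{thm1}
For every $\mathbf m$,
\begin{align}\label{eq:thm1a}
D^*(S,\mathbf m)=1+\frac TN+\cdots+\Big(\frac TN\Big)^{K-M-1}\qquad\text{for all } S\geq\Big(\frac TN\Big)^{K-M}.
\end{align}
Suppose further that either (a) $\mathbf m$ is dispersed, or (b) $2T\leq N$ and $2\leq M\leq K-2$. Then
\begin{align}\label{eq:thm1b}
D^*(S,\mathbf m)\geq \Phi_{K-M}+\rho^{K-M}-S ,
\end{align}
so that $\rho^{K-M}$ is the smallest cache size at which the cost is $\Phi_{K-M}$.
\end{theorem}

The second theorem gives the exact cost for every cache size.

\begin{theorem}[Cache--download tradeoff]\label{thm2}
Suppose that either (a) $m_0=M$, or (b) $\mathbf m$ is dispersed, $2T\leq N$ and $M\leq K-2$. Then, for all $S\geq0$,
\begin{align}\label{eq:thm2}
D^*(S,\mathbf m)=\max\big\{\Phi_K-S\,\Phi_M,\ \Phi_{K-M}\big\}.
\end{align}
The right hand side is achievable without assumptions (a) and (b).
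\end{theorem}

\begin{theorem}[Unrestricted demands]\label{thm3}
For every $\mathbf m$, we have $D^*_{\rm all}(S,\mathbf m)\geq\Phi_{K-M}$, with equality if and only if $S\geq M\rho^{K-M}$.
\end{theorem}

Section~\ref{converse} proves the lower bounds and Section~\ref{achievability} gives the schemes.

\begin{remark}
For $N\geq 2$, the main theorem of \cite{WBU} is the case $T=1$, $m_0=0$, $S=M$ of \eqref{eq:thm1a}. For $T=1$ the condition $2T\leq N$ always holds, and our cache is smaller than that of \cite{WBU,WU} by a factor $MN^{K-M}$ and smaller than that of \cite{Kazemi} by a factor $N^{K-M}$. For instance, with $N=2$, $K=5$ and $M=2$, one eighth of a message replaces two messages. This does not contradict the converse of \cite{WU}, which is for fixed uncoded portions.
\end{remark}

\begin{remark}
Storage is not optimized in \cite{CWJ}, but counting the symbols read by the decoder there gives $\rho^{K-M}\Phi_M L$ linear combinations of the side information. This already suggests that most of the cache is idle. Aligning the compressed answers removes the factor $\Phi_M$, which is what is needed to meet \eqref{eq:thm1b} and \eqref{eq:thm2}.
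\end{remark}

\begin{remark}
The randomness $R$ is not charged to the cache in \eqref{cache}. Our schemes can apply the same random matrices to any number of message blocks, so storing $R$ takes $o(L)$ symbols. As in \cite{WBU,Kazemi}, we consider one retrieval. We make no claim about reusing a sketch.
\end{remark}

\begin{remark}\label{rem:examples}
The lower bounds do not hold for all parameters. Let $N=2$, $T=1$, $K=3$, $L=6$, and let $a_i,b_i,c_i$ be the privately permuted symbols of $W_1,W_2,W_3$. Suppose that $M=1$, that database~1 supplied $W_3$, and that $Z=c_1$. The user obtains $W_1$ from
\begin{align*}
\text{DB1:}&\quad a_1,\quad b_1,\quad a_2+c_1,\quad b_2+c_2,\quad a_3+b_3+c_3,\\
\text{DB2:}&\quad a_4+b_1,\quad a_5+c_1,\quad b_3+c_3,\quad a_6+b_2+c_2,
\end{align*}
with the sums requested in random order. The first list is symmetric in $W_1,W_2$ and the second in all three messages. The cost is $\frac32$ with $S=\frac16<\frac14$, so \eqref{eq:thm1b} and \eqref{eq:thm2} fail for this non-dispersed $\mathbf m$. Next, let $M=2$ with $W_2$ supplied by database~2, and replace $a_5+c_1$ by the two symbols $a_5$ and $c_1$. The second list is now symmetric in $W_1,W_3$, no cache is used, and the cost is $\frac53<\Phi_3$. Hence Theorem~\ref{thm2}(b) can fail for $M=K-1$.
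\end{remark}

\section{Converse Proof}\label{converse}

Fix a sequence of schemes with cache size $S$ and $D/L\to\bar D$, and fix a reference tuple $\cH$. Let $\pi$ be a uniformly random permutation of $[K]$. For $\theta\in\UU$, $X\subseteq[K]$ and a coalition $\cT$, define
\begin{align}
F_\theta(X)&=\lim\frac1L\,\mathbb E_\pi\, H\big(A_{1:N}^{[\pi\theta,\pi\cH]}\,\big|\,W_{\pi X},R\big),\\
g_\cT(X)&=\lim\frac1L\,\mathbb E_\pi\, H\big(A_{\cT}^{[\pi\theta,\pi\cH]}\,\big|\,W_{\pi X},R\big).\label{defg}
\end{align}
There are finitely many such quantities and they lie in $[0,K]$, so we may pass to a subsequence along which all limits exist. Let $\bar g(X)$ be the average of $g_\cT(X)$ over all coalitions. We write $X+k$ and $X-k$ for adding and removing an index. We say that $X$ and $X'$ \emph{look alike to} $\cT$ if $|X|=|X'|$ and $X\cap\HH_\cT=X'\cap\HH_\cT$.

The following lemma expresses the privacy constraint in these terms.

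\begin{lemma}[Local symmetry]\label{lem:sym}
The quantity $g_\cT(X)$ does not depend on $\theta$. If $X$ and $X'$ look alike to $\cT$, then $g_\cT(X)=g_\cT(X')$.
\end{lemma}

\begin{Proof}
Since $R$ is independent of the messages and $A_\cT$ depends on $R$ only through $Q_\cT$, we have $H(A_\cT|W_X,R)=H(A_\cT|W_X,Q_\cT)$. By \eqref{privacy}, this entropy depends on $(\theta,\cH)$ only through $(\HH_n)_{n\in\cT}$, which proves the first claim. For the second, take a permutation $\sigma$ that fixes $\HH_\cT$ pointwise and maps $X$ to $X'$. Replace $\pi$ by $\pi\sigma$ in \eqref{defg}, which leaves the average unchanged. The conditioning becomes $W_{\pi X'}$, while $\pi\sigma\HH_n=\pi\HH_n$ for $n\in\cT$. The average is therefore $g_\cT(X')$.
\end{Proof}

We also use the inequalities
\begin{align}\label{basic}
\bar D\geq F_\theta(\emptyset),\qquad F_\theta(X)\geq g_\cT(X),\qquad \bar g(X)\geq\rho F_\theta(X).
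\end{align}
The first is the independence bound. The last is Han's inequality \cite[Sec.~17.6]{CT}, which states that the average joint entropy of $T$ out of $N$ random variables is at least $\frac TN$ times the joint entropy of all $N$. Moreover,
\begin{align}\label{mono}
F_\theta(X),\quad g_\cT(X)\quad\text{and}\quad F_\theta(X)-g_\cT(X)\quad\text{are non-increasing in }X,
\end{align}
because each is an averaged entropy conditioned on $W_X$. For the third quantity, this entropy is $H(A_{1:N}|A_\cT,W_X,R)$.

\begin{lemma}[Interference lower bound]\label{lem:int}
For $\theta\in\UU\setminus X$,
\begin{align}\label{eq:int}
F_\theta(X)\geq 1-S+F_\theta(X+\theta).
\end{align}
If $X\supseteq\HH$, the term $-S$ can be omitted.
\end{lemma}

\begin{Proof}
Dropping superscripts, we have
\begin{align}
H(A_{1:N}|W_X,R)-H(A_{1:N}|W_{X+\theta},R)&=I(W_\theta;A_{1:N}|W_X,R)\\
&\geq I(W_\theta;A_{1:N},Z|W_X,R)-H(Z|W_X,R)\\
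&\geq L-o(L)-H(Z|W_X,R),\label{eq:int1}
\end{align}
where \eqref{eq:int1} uses \eqref{reliability} and the independence of the messages. By \eqref{cache}, the last entropy is at most $SL$, and it is zero if $X\supseteq\HH$. Averaging over $\pi$ completes the proof.
\end{Proof}

The next lemma is the induction of \cite{SJ,SJT,CWJ,WBU} in our notation.

\begin{lemma}[Induction lemma]\label{lem:ind}
For $\theta\in\UU$, we have $F_\theta(\HH)\geq\Phi_{K-M}$ and $\bar g(\HH)\geq\rho\,\Phi_{K-M}$.
\end{lemma}

\begin{Proof}
We show that $F_\theta(X)\geq\Phi_{K-|X|}$ whenever $X\supseteq\HH$ and $\theta\notin X$, by downward induction on $|X|$. Lemma~\ref{lem:int} gives the case $|X|=K-1$. Otherwise, choose $\theta'\notin X+\theta$. Lemma~\ref{lem:int} and \eqref{basic} give
\begin{align}
F_\theta(X)\geq1+\bar g(X+\theta)\geq1+\rho F_{\theta'}(X+\theta)\geq 1+\rho\,\Phi_{K-|X|-1}=\Phi_{K-|X|}.
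\end{align}
The bound on $\bar g(\HH)$ follows from \eqref{basic}.
\end{Proof}

In particular, $\bar D\geq F_\theta(\emptyset)\geq F_\theta(\HH)\geq\Phi_{K-M}$ for all $S$ and $\mathbf m$. It remains to prove the bounds that involve $S$. In the next two subsections we fix $\theta\in\UU$ and write $F=F_\theta$. When $M\leq K-2$, we also fix a second index $b\in\UU-\theta$.

\subsection{Converse for Theorem~\ref{thm1}}

It suffices to prove
\begin{align}\label{goal}
\bar g(\HH)\leq F(\{\theta\}),
\end{align}
since Lemmas~\ref{lem:int} and~\ref{lem:ind} then give $\bar D\geq1-S+\rho\Phi_{K-M}=\Phi_{K-M}+\rho^{K-M}-S$.

If a coalition $\cT$ did not supply some $j\in\HH$, then $\{j\}$ and $\{\theta\}$ look alike to it, and
\begin{align}\label{single}
g_\cT(\HH)\leq g_\cT(\{j\})=g_\cT(\{\theta\})\leq F(\{\theta\}).
\end{align}
This proves \eqref{goal} in case (a).

In case (b), we claim that any two disjoint coalitions satisfy
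\begin{align}\label{pair}
g_\cT(\HH)+g_{\cT'}(\HH)\leq2F(\{\theta\}).
\end{align}
If neither supplied all of $\HH$, this follows from \eqref{single}. Otherwise, say $\HH_\cT=\HH$, so that $\HH_{\cT'}=\emptyset$. As $M\geq2$, the set $\HH$ contains a pair, and this pair and $\{\theta,b\}$ look alike to $\cT'$. Hence
\begin{align}\label{pair1}
g_{\cT'}(\HH)\leq g_{\cT'}(\{\theta,b\})\leq F(\{\theta,b\}).
\end{align}
The independence of the messages gives $I(W_b;A_\cT|R)\leq I(W_b;A_{1:N}|W_\theta,R)$. After averaging, this reads $g_\cT(\emptyset)-g_\cT(\{b\})\leq F(\{\theta\})-F(\{\theta,b\})$. Since $g_\cT(\{b\})=g_\cT(\{\theta\})\leq F(\{\theta\})$, we obtain
\begin{align}\label{pair2}
g_\cT(\HH)\leq g_\cT(\emptyset)\leq2F(\{\theta\})-F(\{\theta,b\}).
\end{align}
Adding \eqref{pair1} and \eqref{pair2} proves \eqref{pair}. Disjoint coalitions exist because $2T\leq N$, and averaging \eqref{pair} over all disjoint pairs gives \eqref{goal}.

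\subsection{Converse for Theorem~\ref{thm2}}

Since $\Phi_K=\Phi_M+\rho^M\Phi_{K-M}$, we have to show that
\begin{align}\label{goal2}
\bar D\geq(1-S)\Phi_M+\rho^M\Phi_{K-M}.
\end{align}

In case (a), sets of equal size look alike to every coalition. For $X\subsetneq\HH$ and $j\in\HH\setminus X$, Lemmas~\ref{lem:sym} and~\ref{lem:int} and \eqref{basic} give
\begin{align}
F(X)\geq1-S+\bar g(X+\theta)=1-S+\bar g(X+j)\geq1-S+\rho F(X+j).
\end{align}
Applying this $M$ times from $X=\emptyset$, and then Lemma~\ref{lem:ind}, proves \eqref{goal2}.

In case (b), we may assume $M\geq2$, because a dispersed $\mathbf m$ with $M=1$ has $m_0=1$. The exchange of $\theta$ for $j$ is now visible to the coalitions that supplied $j$. To control its effect, define the slacks
\begin{align}
\Delta_\cT=F(\{\theta\})-g_\cT(\{\theta\})\geq0,\qquad \Delta=F(\{\theta\})-\bar g(\{\theta\}).
\end{align}
If $\theta\in X'$ and the sets $X,X'$ look alike to $\cT$, then \eqref{mono}, Lemma~\ref{lem:sym} and \eqref{basic} give
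\begin{align}\label{swap}
F(X')\leq g_\cT(X')+\Delta_\cT=g_\cT(X)+\Delta_\cT\leq F(X)+\Delta_\cT .
\end{align}

By averaging over disjoint pairs, we can choose disjoint coalitions $\cT_1,\cT_2$ with
\begin{align}\label{twoT}
\Delta_{\cT_1}+\Delta_{\cT_2}\leq2\Delta .
\end{align}
The sets $\HH\setminus\HH_{\cT_1}$ and $\HH\setminus\HH_{\cT_2}$ are non-empty, and their union $\HH$ has at least two elements. Hence there are distinct $k_1,k_2\in\HH$ with $k_i\notin\HH_{\cT_i}$. List the other elements of $\HH$ as $j_1,\dots,j_{M-2}$. For $0\leq t\leq M-2$, put
\begin{align}
\JJ_t=\{j_1,\dots,j_t\},\qquad X_t=\JJ_t+\theta+b,\qquad \gamma_t=\bar g(\JJ_t+\theta).
\end{align}

\begin{lemma}[Exchange lemma]\label{lem:ex}
In case (b), with $M\geq 2$,
\begin{align}
F(X_t)&\geq\gamma_{t+1}-2\rho\Delta,\qquad 0\leq t\leq M-3,\label{ex1}\\
F(X_{M-2})&\geq\bar g(\HH)-2\Delta.\label{ex2}
\end{align}
\end{lemma}

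\begin{Proof}
For \eqref{ex1}, let $X'=\JJ_{t+1}+\theta$, which is $X_t$ with $b$ replaced by $j_{t+1}$. If $j_{t+1}\notin\HH_\cT$, then $g_\cT(X')=g_\cT(X_t)\leq F(X_t)$. The remaining coalitions form a fraction at most $\rho$ of all coalitions. For them we use
\begin{align}
g_\cT(X')\leq F(X')\leq F(X_t)+2\Delta ,
\end{align}
which follows from \eqref{swap} and \eqref{twoT}, because at least one of $\cT_1,\cT_2$ did not supply $j_{t+1}$. Averaging over $\cT$ gives \eqref{ex1}.

For \eqref{ex2}, take any coalition $\cT$ and any $j\in\HH\setminus\HH_\cT$. At least one of $\cT_1,\cT_2$ did not supply $j$. By symmetry, assume that $j\notin\HH_{\cT_1}$. Then
\begin{align}
g_\cT(\HH)=g_\cT(\HH-j+\theta)&\leq F(\HH-j+\theta)\\
&\leq F(\HH-k_1+\theta)+\Delta_{\cT_1}\label{ex3}\\
&\leq F(X_{M-2})+\Delta_{\cT_1}+\Delta_{\cT_2}.\label{ex4}
\end{align}
Here \eqref{ex3} is \eqref{swap} for $\cT_1$, which supplied neither $j$ nor $k_1$. Step \eqref{ex4} is \eqref{swap} for $\cT_2$, since $X_{M-2}$ is $\HH-k_1+\theta$ with $k_2$ replaced by $b$. Using \eqref{twoT} and averaging over $\cT$ gives \eqref{ex2}.
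\end{Proof}

We now combine these bounds. The sets $\JJ_t+\theta$ and $\JJ_t+b$ look alike to every coalition, so \eqref{basic} and Lemma~\ref{lem:int} give
\begin{align}\label{gam}
\gamma_t=\bar g(\JJ_t+b)\geq\rho F(\JJ_t+b)\geq\rho\big(1-S+F(X_t)\big).
\end{align}
Since $\rho\leq\frac12$, we have $1-2\rho^2\geq\rho$ and $1-2\rho\geq0$. Substituting Lemmas~\ref{lem:ex} and~\ref{lem:ind} into \eqref{gam} therefore yields
\begin{align}
\gamma_t+\Delta&\geq\rho(1-S)+\rho(\gamma_{t+1}+\Delta),\qquad0\leq t\leq M-3,\\
\gamma_{M-2}+\Delta&\geq\rho(1-S)+\rho^2\Phi_{K-M}.
\end{align}
It follows that $\gamma_0+\Delta\geq(1-S)(\rho+\cdots+\rho^{M-1})+\rho^M\Phi_{K-M}$. Finally, Lemma~\ref{lem:int} gives $\bar D\geq1-S+F(\{\theta\})=1-S+\gamma_0+\Delta$, which proves \eqref{goal2}.

\subsection{Converse for Theorem~\ref{thm3}}

With unrestricted demands, Lemma~\ref{lem:ind} still holds, so $\bar D\geq\Phi_{K-M}$. In addition, neither $g_\cT$ nor the download depends on $\theta\in[K]$. For $\theta\in\HH$,
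\begin{align}
H(A_{1:N}|R)&\geq I(W_\theta;A_{1:N}|Z,R)+H(A_{1:N}|W_\theta,Z,R)\\
&\geq L-I(W_\theta;Z|R)-o(L)+H(A_{1:N}|W_\HH,R),\label{all1}
\end{align}
where \eqref{all1} uses \eqref{reliability} and the fact that $(W_\theta,Z)$ is a function of $(W_\HH,R)$. The messages are independent and $Z$ does not depend on $\theta$, so $\sum_{\theta\in\HH}I(W_\theta;Z|R)\leq H(Z|R)\leq SL$. Averaging \eqref{all1} over $\theta\in\HH$ and over $\pi$, we obtain
\begin{align}
\bar D\geq1-\frac SM+\bar g(\HH)\geq\Phi_{K-M}+\rho^{K-M}-\frac SM .
\end{align}
This exceeds $\Phi_{K-M}$ whenever $S<M\rho^{K-M}$.

\section{Achievability Proof}\label{achievability}

We construct a scheme with $S=\rho^{K-M}$ and cost $\Phi_{K-M}$ in which the distribution of the queries to a coalition does not depend on $(\theta,\cH)$ at all. It is therefore valid for every $\mathbf m$. We begin with a small case, which has a shorter description than the general scheme and shows how the cache is used.

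\subsection{Motivating Example: $N=2$, $T=1$, $K=4$, $M=2$}

Let $L=4$ and $q\geq5$. The user multiplies $W_1,\dots,W_4$ by independent, secret, uniformly random invertible matrices, and we call the resulting symbols $a_i,b_i,c_i,d_i$. The user prefetches $W_3$ and $W_4$ and keeps the single symbol $Z=c_1+d_1$.

To retrieve $W_1$, the user draws distinct $t_1,t_1',t_2,t_3,t_4\in\Fq$ uniformly and defines
\begin{align}
f(z)={}&(z-t_2)(b_1+b_2z)+(z-t_3)\Big(\frac{c_1}{t_2-t_3}+c_2(z-t_2)\Big)\notag\\
&+(z-t_4)\Big(\frac{d_1}{t_2-t_4}+d_2(z-t_2)\Big).
\end{align}
Each database returns the three coefficients of its quadratic polynomial in Table~\ref{tab}.

\begin{table}[h]
\caption{Answers and cache content for $N=2$, $K=4$, $M=2$.}\label{tab}
\centering
\begin{tabular}{|c|c|}
\hline
DB1 & DB2\\ \hline
$(z-t_1)(a_1+a_2z)+f(z)$ & $(z-t_1')(a_3+a_4z)+f(z)$\\ \hline
\multicolumn{2}{|c|}{$Z=c_1+d_1=f(t_2)$}\\ \hline
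\end{tabular}
\end{table}

The answers reveal $f(t_1)$ and $f(t_1')$, and the cache reveals $f(t_2)$. The user interpolates $f$, subtracts it, and obtains $a_1,\dots,a_4$. For each message, a query lists the root of the first factor and the two linear combinations that form the coefficients of the second factor. The four roots are uniformly random distinct elements. Given the roots, the four pairs of combinations are independent, and each is a uniformly random linearly independent pair. Hence the query does not depend on $(\theta,\cH)$ in distribution. The cost is $\frac64=\Phi_2$, with $S=\frac14$ instead of $2$.

\subsection{General Achievable Scheme}\label{general}

Let $q\geq N^K$, and put
\begin{align}
L=(N-T)N^{2K},\qquad s=T^{K-M}N^M=\rho^{K-M}N^K .
\end{align}
We fix three public matrices. The matrix $G$ is $T\times N$, and any $T$ of its columns are linearly independent. The matrix $P$ is $N\times(N-T)$, has full column rank, and satisfies $GP=0$. The matrix $C$ is $(N^K-s)\times N^K$, its columns are indexed by $\mathbb Z_N^K$, and any $N^K-s$ of them are linearly independent. Vandermonde matrices serve for $G$ and $C$.

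For $x,y\in\mathbb Z_N^K$, we call message $k$ \emph{active} at $(x,y)$ if
\begin{align}
(x_k+y_k)\bmod N\notin\{0,\dots,T-1\}.
\end{align}
Each message is active at $L/N$ pairs. We shall use the following count twice: for any $y$ and any $K-M$ messages, there are exactly $s$ values of $x$ such that none of these messages is active at $(x,y)$.

\begin{enumerate}
\item \textit{Caching:} For each $k\in\HH$, the user independently draws $B_k$ uniformly from the $\rho^{K-M}L\times L$ matrices of full row rank, and stores
\begin{align}\label{sketch}
Z=\sum_{k\in\HH}B_kW_k .
\end{align}
This sum can be accumulated while the prefetched symbols arrive.

\item \textit{Queries and answers:} The query to database $n$ contains a row vector $v_{n,k}(x,y)$ of length $L$ for every message $k$ and every pair $(x,y)$ at which $k$ is active. The database computes
\begin{align}
u_n(x,y)=\sum_{k\text{ active at }(x,y)}v_{n,k}(x,y)\,W_k ,
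\end{align}
and returns the vector $C\,u_n(\cdot,y)$ for every $y$.

\item \textit{Desired message:} The $L$ vectors $v_{n,\theta}(x,y)$, over all databases, are the rows of a uniformly random invertible matrix $V_\theta$, assigned in a fixed order.

\item \textit{Aligning the other messages:} For $k\neq\theta$, let $V_k$ be a $\rho L\times L$ matrix of full row rank. Its rows $v_k(x,y,i)$ are indexed by $i\in[T]$ and the pairs $(x,y)$ at which $k$ is active. With $e_\theta$ the $\theta$th unit vector of $\mathbb Z_N^K$, set
\begin{align}\label{align}
v_{n,k}(x,\,y+ne_\theta)=\sum_{i=1}^TG_{i,n}\,v_k(x,y,i).
\end{align}
This is well defined, since a shift in coordinate $\theta$ does not affect whether $k$ is active.

\item \textit{Matching the cache:} For $k\in\UU-\theta$, the matrix $V_k$ is uniform among the matrices of full row rank. For $k\in\HH$, it is uniform among those that also satisfy
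\begin{align}\label{match}
E_kV_k=B_k .
\end{align}
Here $E_k$ is a $\rho^{K-M}L\times\rho L$ matrix of full row rank, constructed below, which depends only on $(\theta,\HH)$ and the public matrices. The draws for different messages are independent.
\end{enumerate}

\subsection{Reliability}

Fix $y$, and let $Y$ be the $N^K\times N$ matrix with entries $Y(x,n)=u_n(x,y+ne_\theta)$. All databases use the same matrix $C$, so the user knows $CY$. By \eqref{align},
\begin{align}\label{Y}
Y=\Theta+JG,\qquad J=\sum_{k\neq\theta}J_k .
\end{align}
Here $J_k(x,i)=v_k(x,y,i)W_k$ if $k$ is active at $(x,y)$, and $J_k(x,i)=0$ otherwise. Similarly, $\Theta(x,n)=v_{n,\theta}(x,y+ne_\theta)W_\theta$ if $\theta$ is active at $(x,y+ne_\theta)$, and $\Theta(x,n)=0$ otherwise. As $n$ runs through $[N]$, the sum $x_\theta+y_\theta+n$ runs through all residues. Hence each row of $\Theta$ has exactly $T$ prescribed zeros.

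Let $\mathcal A$ and $\mathcal J_k$ be the vector spaces of all matrices with the prescribed zeros of $\Theta$ and $J_k$, respectively. The next lemma identifies what the user needs from the cache.

\begin{lemma}[Decoding lemma]\label{lem:dec}
There are surjective linear maps $\Psi_k:\mathcal J_k\to\Fq^{(N-T)s}$, $k\in\HH$, with the following property. For all $\Theta\in\mathcal A$ and $J_k\in\mathcal J_k$, $k\neq\theta$, and with $Y$ as in \eqref{Y}, the matrix $\Theta$ is determined by $CY$ and $\sum_{k\in\HH}\Psi_k(J_k)$.
\end{lemma}

\begin{Proof}
\textit{Decoding with full side information.} Suppose that $J_k$ is known for every $k\in\HH$. In column $n$ of $Y$, there are $s$ rows $x$ such that no message in $\UU$ is active at $(x,y+ne_\theta)$. These entries are known, and the other $N^K-s$ entries follow from column $n$ of $CY$. Thus $Y$ is known. In each row, the $T$ prescribed zeros of $\Theta$ expose $T$ entries of $JG$, and these determine that row of $J$. Therefore $\Theta=Y-JG$ is a linear function of $CY$ and $(J_k)_{k\in\HH}$.

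\textit{Decoding with no side information.} The map $\Theta\mapsto\Theta P$ is injective on $\mathcal A$, because a vector in the row space of $G$ with $T$ zeros is zero. Since $\dim\mathcal A=(N-T)N^K$, this map is a bijection onto the $N^K\times(N-T)$ matrices. The kernel of $C$ has dimension $s$, so
\begin{align}
\mathcal A_0=\{\Theta\in\mathcal A: C\Theta P=0\}
\end{align}
has dimension $(N-T)s$. Choose a linear map $\Lambda:\mathcal A\to\Fq^{(N-T)s}$ whose restriction to $\mathcal A_0$ is bijective. As $CYP=C\Theta P$, the matrix $\Theta$ is determined by $CY$ and $\Lambda(\Theta)$.

By the first part, there are linear maps $\Psi_0$ and $\Psi_k$ such that
\begin{align}\label{Psi}
\Lambda(\Theta)=\Psi_0(CY)+\sum_{k\in\HH}\Psi_k(J_k)
\end{align}
for all $\Theta\in\mathcal A$ and $J_k\in\mathcal J_k$. This proves the decoding property.

\textit{Surjectivity.} Fix $k\in\HH$ and $\Theta\in\mathcal A_0$. Since $C\Theta P=0$, we can write $C\Theta=\Gamma G$ for some matrix $\Gamma$. The set $\UU'=\UU-\theta+k$ has $K-M$ elements, so there are exactly $N^K-s$ rows $x$ such that some message in $\UU'$ is active at $(x,y)$. The corresponding columns of $C$ form an invertible matrix. Hence there is a $J$, supported on these rows, with $CJ=-\Gamma$. Assigning each row to one active message of $\UU'$ gives $J=\sum_{l\in\UU'}J_l$ with $J_l\in\mathcal J_l$. Put $J_l=0$ for $l\in\HH-k$. Then $CY=0$, and \eqref{Psi} becomes $\Psi_k(J_k)=\Lambda(\Theta)$. As $\Lambda$ maps $\mathcal A_0$ onto $\Fq^{(N-T)s}$, the map $\Psi_k$ is surjective.
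\end{Proof}

As $y$ varies, the unconstrained entries of the matrices $J_k$ list each entry of $V_kW_k$ once. Let $E_k$ be the matrix that applies, for each $y$, the corresponding map $\Psi_k$ to these entries. It has $N^K(N-T)s=\rho^{K-M}L$ rows, and it has full row rank by Lemma~\ref{lem:dec}. Over all $y$, the side information required by the lemma is
\begin{align}
\sum_{k\in\HH}E_kV_kW_k\stackrel{\eqref{match}}{=}\sum_{k\in\HH}B_kW_k=Z .
\end{align}
The user thus recovers $\Theta$ for every $y$. These matrices contain all entries of $V_\theta W_\theta$, so $W_\theta$ is decoded without error.

\subsection{Privacy}

Right multiplication by invertible $L\times L$ matrices acts transitively on the matrices of full row rank of any given size with $L$ columns. If $E$ has full row rank, the map $V\mapsto EV$ preserves full row rank and commutes with this action. Hence this map is onto the matrices of full row rank, and its fibers have equal size. Two consequences follow. First, $EV$ is uniform if $V$ is uniform. Second, \eqref{match} can always be satisfied, and the resulting $V_k$ is uniform because $B_k$ is uniform. Thus $V_1,\dots,V_K$ are independent and uniform for every $(\theta,\cH)$.

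For each message $k$, a coalition receives $\rho L$ row vectors. For $k=\theta$, these are distinct rows of $V_\theta$. For $k\neq\theta$, they are a fixed invertible transformation of the rows of $V_k$, since any $T$ columns of $G$ are independent. The coalition therefore sees $K$ independent, uniformly random $\rho L\times L$ matrices of full row rank, whatever $(\theta,\cH)$ is. The queries are independent of the messages and the answering rule is fixed, so \eqref{privacy} holds.

\subsection{Normalized Download Cost}

Each database returns $N^K(N^K-s)$ symbols, so
\begin{align}
\frac DL=\frac{N^{2K+1}(1-\rho^{K-M})}{(N-T)N^{2K}}=\frac{1-\rho^{K-M}}{1-\rho}=\Phi_{K-M}.
\end{align}
The cache \eqref{sketch} holds $\rho^{K-M}L$ symbols. Longer messages are split into blocks of length $L$, and the same matrices are used for every block. This completes the proof of Theorem~\ref{thm1}.

For $S<\rho^{K-M}$, apply this scheme to a fraction $\lambda=S/\rho^{K-M}$ of each message, approximating $\lambda$ from below by rationals if necessary. Retrieve the rest, with independent randomness, by the scheme of \cite{SJT}. That scheme needs no cache, hides $\theta\in[K]$ from any $T$ databases, and has cost $\Phi_K$ over sufficiently large fields. Since $\Phi_K-\Phi_{K-M}=\rho^{K-M}\Phi_M$, the total cost is
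\begin{align}
\lambda\Phi_{K-M}+(1-\lambda)\Phi_K=\Phi_K-S\,\Phi_M .
\end{align}
This completes the proof of Theorem~\ref{thm2}.

\subsection{Unrestricted Demands}

For Theorem~\ref{thm3}, the user stores the $M$ vectors $B_kW_k$, $k\in\HH$, separately, so that $S=M\rho^{K-M}$. If $\theta\in\UU$, the user adds them and proceeds as before.

If $\theta\in\HH$, the user keeps the query structure of Section~\ref{general} and draws every $V_k$, $k\neq\theta$, uniformly. The second part of the proof of Lemma~\ref{lem:dec} does not use $\theta\notin\HH$, so $\Theta$ is still determined by $CY$ and $\Lambda(\Theta)$. Stacking the maps $\Lambda$ over all $y$ gives a $\rho^{K-M}L\times L$ matrix $E_\theta$ of full row rank, such that the answers and $E_\theta V_\theta W_\theta$ determine $W_\theta$. The user draws $V_\theta$ uniformly among the invertible matrices with $E_\theta V_\theta=B_\theta$. The missing vector is then the cached vector $B_\theta W_\theta$. The matrices $V_1,\dots,V_K$ are again independent and uniform, so the view of each coalition and the download are the same as for $\theta\in\UU$. This completes the proof of Theorem~\ref{thm3}.

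\begin{remark}
If the user needs only the sketch and may query all databases during prefetching, the standard secret-sharing scheme (see, e.g., \cite{FH}) delivers it directly. Write $Z=BW_{[K]}$ and split the rows of $B$ into equal blocks $B^{(T)},\dots,B^{(N-1)}$. Draw independent uniform matrices $B^{(0)},\dots,B^{(T-1)}$ of the same size, and ask database $n$ to apply $\sum_{i=0}^{N-1}\alpha_n^iB^{(i)}$ to $W_{[K]}$, where the $\alpha_n\in\Fq$ are distinct. Any $T$ of these queries are jointly uniform and independent of $B$, and interpolation recovers $Z$. The prefetching traffic is then $\rho^{K-M}/(1-\rho)$ messages in place of $M$, and no coalition learns anything about $\HH$.
\end{remark}

\section{Conclusion}

We have shown that the optimal download cost of PIR with partially known private side information does not require storing the side information. A secret linear sketch of size $(\frac TN)^{K-M}$ messages suffices for every $T<N$ and every prefetching strategy. This size is the minimum for dispersed prefetching, and for all prefetching strategies if $2T\leq N$ and $2\leq M\leq K-2$. If prefetched messages may be requested again, the minimum is $M(\frac TN)^{K-M}$. For smaller caches and demands outside the prefetched set, the cost $\Phi_K-S\Phi_M$ is optimal under the assumptions of Theorem~\ref{thm2}, where partial knowledge at the databases neither helps nor hurts. The full tradeoff remains open for unrestricted demands, and for partially known side information when one coalition supplies all of it, when $M=K-1$, or when $2T>N$. Remark~\ref{rem:examples} shows that the formula can change in the first two of these three cases.

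\begin{thebibliography}{99}

\bibitem{Chor} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan. Private information retrieval. \emph{J. ACM}, 45(6):965--981, 1998.

\bibitem{SJ} H.~Sun and S.~A.~Jafar. The capacity of private information retrieval. \emph{IEEE Trans. Inf. Theory}, 63(7):4075--4088, 2017.

\bibitem{SJT} H.~Sun and S.~A.~Jafar. The capacity of robust private information retrieval with colluding databases. \emph{IEEE Trans. Inf. Theory}, 64(4):2361--2370, 2018.

\bibitem{Kadhe} S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson. Private information retrieval with side information. arXiv:1709.00112.

\bibitem{CWJ} Z.~Chen, Z.~Wang, and S.~A.~Jafar. The capacity of $T$-private information retrieval with private side information. arXiv:1709.03022.

\bibitem{WBU} Y.-P.~Wei, K.~Banawan, and S.~Ulukus. The capacity of private information retrieval with partially known private side information. arXiv:1710.00809.

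\bibitem{Shariat} S.~P.~Shariatpanahi, M.~J.~Siavoshani, and M.~A.~Maddah-Ali. Multi-message private information retrieval with private side information. arXiv:1805.11892.

\bibitem{Chou} H.~ZivariFard and R.~A.~Chou. Private information retrieval with private noisy side information. arXiv:2308.12374.

\bibitem{Erhili} L.~Erhili and A.~Heidarzadeh. Achieving capacity of PIR with private side information with low sub-packetization and without MDS codes. arXiv:2401.16630.

\bibitem{Huangfu} Y.~Huangfu and T.~Bai. On the leaky private information retrieval with side information. arXiv:2601.09960.

\bibitem{WU} Y.-P.~Wei and S.~Ulukus. The capacity of private information retrieval with private side information under storage constraints. arXiv:1806.01253.

\bibitem{HKS} A.~Heidarzadeh, F.~Kazemi, and A.~Sprintson. Capacity of single-server single-message private information retrieval with private coded side information. In \emph{IEEE ISIT}, pages 1662--1666, 2019.

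\bibitem{Kazemi} F.~Kazemi, E.~Karimi, A.~Heidarzadeh, and A.~Sprintson. Private information retrieval with private coded side information: The multi-server case. arXiv:1906.11278.

\bibitem{LuJafar} Y.~Lu and S.~A.~Jafar. On single server private information retrieval with private coded side information. \emph{IEEE Trans. Inf. Theory}, 69(5):3263--3284, 2023.

\bibitem{Tandon} R.~Tandon. The capacity of cache aided private information retrieval. In \emph{Allerton Conference}, pages 1078--1082, 2017.

\bibitem{WBUcache} Y.-P.~Wei, K.~Banawan, and S.~Ulukus. Fundamental limits of cache-aided private information retrieval with unknown and uncoded prefetching. \emph{IEEE Trans. Inf. Theory}, 65(5):3215--3232, 2019.

\bibitem{CK} H.~Corrigan-Gibbs and D.~Kogan. Private information retrieval with sublinear online time. In \emph{EUROCRYPT}, 2020.

\bibitem{TSC} C.~Tian, H.~Sun, and J.~Chen. Capacity-achieving private information retrieval codes with optimal message size and upload cost. \emph{IEEE Trans. Inf. Theory}, 65(11):7613--7627, 2019.

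\bibitem{CT} T.~M.~Cover and J.~A.~Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.

\bibitem{FH} R.~Freij-Hollanti, O.~W.~Gnilke, C.~Hollanti, and D.~A.~Karpuk. Private information retrieval from coded databases with colluding servers. arXiv:1611.02062.

\end{thebibliography}

\end{document}
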